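# How many origin–destination pairs must valid inequalities link in four-index hub location models?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Location; Combinatorial optimization; Valid inequalities; Integrality gap; Sparse cutting planes

**Abstract.** The clique inequalities of Landete and Peiró (2024) for four-index hub location models link up to ten origin–destination (OD) pairs. We ask how far that number must be raised, with inequalities of any form allowed, before the linear relaxation is guaranteed to be within a factor $1+\varepsilon$ of the optimum. We study the $r$-allocation $p$-hub median problem on $n$ nodes, with metric costs, unit collection and distribution factors, and discount $\alpha\le 1$. For fixed $p\ge3$, sufficiently small fixed $\varepsilon$ and large $n$, the answer is $\Theta(p\log n/\varepsilon^2)$ under multiple allocation. It is $\Theta(n)$ whenever $r<p$ and $0<\alpha<1$. For $p=3$ and $r\ge2$, explicit instances show that any fixed number of OD pairs leaves a ratio arbitrarily close to $5/4$.

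## 1. Introduction

A hub location problem asks for a few nodes through which all the traffic of a network is routed. Path-based models have one block of variables for each OD pair, and valid inequalities strengthen them by tying these blocks to one another and to the location variables.

We work with the uncapacitated $r$-allocation $p$-hub median problem of Yaman (2011). There is a set $V$ of nodes with distances $c_{ij}$. Each ordered pair $(i,j)$, possibly with $i=j$, has traffic $w_{ij}\ge0$. Variable $y_{ik}$ indicates that $i$ is allocated to $k$, so that $y_{kk}=1$ when $k$ is a hub. Variable $x_{ijkm}$ indicates that the pair $(i,j)$ uses the route $(k,m)$. The model is

$$
\begin{aligned}
\min\quad & \sum_{i,j,k,m\in V} w_{ij}\,(c_{ik}+\alpha c_{km}+c_{mj})\,x_{ijkm}, &&&&(1)\\
\text{s.t.:}\quad & \sum_{k\in V} y_{kk}=p,\quad \sum_{k\in V} y_{ik}\le r && i\in V, &&(2)\\
& \sum_{k,m\in V}x_{ijkm}=1 && i,j\in V, &&(3)\\
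& y_{ik}\le y_{kk},\quad x_{ijkm}\le y_{ik},\quad x_{ijkm}\le y_{jm} && i,j,k,m\in V, &&(4)
\end{aligned}
$$

with all variables binary. Single allocation is the case $r=1$, and multiple allocation is the case $r=p$.

The strengthened constraints of Hamacher, Labbé, Nickel, and Sonneborn (2004) treat one OD pair at a time. The cliques of Marín, Cánovas, and Landete (2006) and Corberán, Landete, Peiró, and Saldanha-da-Gama (2019) link up to three. Landete and Peiró (2024) set out to link as many pairs as possible. They reached ten, the maximum in their conflict graph. (The same number appears in a theorem of Király, Nagy, Pálvölgyi, and Visontai 2012 on weakly cross-intersecting set pairs.) Going further requires other inequalities, and we ask how much can be gained from all those that link at most $t$ pairs.

These inequalities define a sparse closure in the sense of Dey, Molinaro, and Wang (2015, 2018). Their later paper bounds such closures in terms of the constraint matrix alone, and for covering problems with many scenarios the bound grows with the number of scenarios. Our bounds use the metric.

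The other close line of work concerns coresets for $k$-median, which are weighted subsets of clients that approximate the cost of every solution. Their size is of order $k\log n/\varepsilon^2$, up to logarithmic factors (Feldman and Langberg 2011; Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn 2022). A lower bound on coresets does not give one on cutting planes. It supplies a different misleading solution for each small set of clients, whereas a single fractional point must satisfy the inequalities of all small sets at once. We know of no earlier bounds on the strength of hub location inequalities as a function of $t$.

### Our contribution

Let $\Gamma_t$ be the worst ratio between the optimum and the bound given by all valid inequalities that link at most $t$ OD pairs, over metric instances with at most $n$ nodes. Let $\gamma>0$ be a small absolute constant, and let $n$ be large.

- If $2\le r\le p$, $p\ge3$ and $p,t\le n^{1/13}$, then $\Gamma_t\ge1+\gamma\min\{1,\sqrt{p\ln n/t}\}$ (Proposition 1). For $r=p$ this is tight up to the constant once $t\ge\max\{4p^2,\,800\,p\ln n\}$ (Proposition 4).
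- If $r<p$, $3\le p\le n/2$ and $t\le\gamma n$, then $\Gamma_t\ge1+\gamma\alpha/r$ (Proposition 3). For fixed $p$ and $0<\alpha<1$, the linear range is best possible (Proposition 5).

Section 2 contains the lower bounds and an explicit example. Section 3 contains the upper bounds, and Section 4 concludes.

## 2. Lower bounds for inequalities that link few OD pairs

**Assumption 1.** The distances form a metric and $0\le\alpha\le1$. A hub handles its own traffic: if $x_{ijkm}=1$, then $k=i$ when $i$ is a hub, and $m=j$ when $j$ is a hub.

The last condition does not change the optimum, since $\alpha c_{im}\le c_{ik}+\alpha c_{km}$. It underlies the cliques of Landete and Peiró (2024). Imposing it makes more inequalities valid, and so only strengthens our lower bounds.

**Definition 1.** Let $D$ be a set of OD pairs and $U(D)$ the set of their endpoints. The *variables of $D$* are the $x_{ijkm}$ with $(i,j)\in D$, the $y_{ik}$ with $i\in U(D)$, and all the location variables $y_{kk}$. An inequality *links at most $t$ OD pairs* if it uses only variables of some $D$ with $|D|\le t$. We write $P_t$ for the set of points that satisfy all such valid inequalities.

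**Notation 1.** The optimal value of an instance is $z^*$, and the minimum of (1) over $P_t$ is $z_t$. For given $n,p,r,\alpha$, we write $\Gamma_t$ for the supremum of $z^*/z_t$ over instances with at most $n$ nodes and $z^*>0$.

Points of $P_1$ satisfy (2)–(4). Points of $P_{10}$ also satisfy the cliques of Landete and Peiró and every lifting of them within the same OD pairs.

**Lemma 1.** *Suppose that for every $D$ with $|D|\le t$ there is a random feasible solution whose expectation agrees with $(x,y)$ on the variables of $D$. Then $(x,y)\in P_t$.*

**Proof.** Take expectations in any valid inequality on the variables of $D$. □

### Instances built from covering systems

**Definition 2.** A *covering system* consists of a set $J$ of $N$ clients, a set $H$ of sites, a set $B_h\subseteq J$ covered by each site $h$, and an integer $q$. Let $\kappa$ be the largest fraction of $J$ that $q$ sites can cover.

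A *$t$-local plan of value $\lambda$* consists of numbers $u_h,v_{jh}\ge0$ with the following properties.

- $v_{jh}=0$ if $j\notin B_h$, and $\sum_h v_{jh}\ge\lambda$ for each $j\in J$.
- For every nonempty $T\subseteq J$ with $|T|\le2t$, there are a random set $R$ of $q$ sites and a random assignment of each client of $T$ to at most one site of $R$, such that
$$\Pr(h\in R)=u_h,\qquad \Pr(j\text{ is assigned to }h)\ge v_{jh}\qquad h\in H,\ j\in T.$$

**Lemma 2.** *Given such a plan, let $p=q+1$ and $2\le r\le p$. There is an instance with $1+2N+2t|H|$ nodes for which*
$$\frac{z^*}{z_t}\ \ge\ \frac{2-\kappa-2q/N}{2-\lambda}.$$

**Proof.** The nodes are a node $o$, two nodes $a_j,b_j$ for each client, and $2t$ copies of each site. If $j\in B_h$, then $a_j$ and $b_j$ are at distance 1 from every copy of $h$. All other distances between distinct nodes are 2, so $c$ is a metric. The only positive traffic is $w_{a_jb_j}=1$ for $j\in J$ and $w_{oo}=N$.

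A solution in which $o$ is not a hub costs at least $4N$. Otherwise there are $q$ further hubs, so at most $q$ clients have an endpoint that is a hub. Any other client costs at least 2, and at least 4 if no open copy covers it. Hence $z^*\ge2N(2-\kappa)-4q$.

Now fix $D$ with $|D|\le t$. Let $T$ be a nonempty set of at most $2t$ clients that contains every client with an endpoint in $U(D)$. Draw $R$ and the assignment for $T$. By cancelling assignments at random, make each assignment probability exactly $v_{jh}$.

Number the copies of each site from 1 to $2t$ so that all the copies lying in $U(D)$, over all sites, get different numbers. This is possible because $|U(D)|\le2t$. Draw a number $s$ uniformly and independently, and form the following solution.

- The hubs are $o$ and copy $s$ of each site in $R$.
- Each hub is allocated to itself, and every other node is allocated to $o$.
- If $j$ is assigned to $h$, then $a_j$ and $b_j$ are also allocated to the open copy $k$ of $h$, and $(a_j,b_j)$ uses the route $(k,k)$.
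- Every remaining pair $(i,i')$ has first hub $i$ if $i$ is a hub, and $o$ otherwise. Its second hub is $i'$ if $i'$ is a hub, and $o$ otherwise.

This solution is feasible because $r\ge2$. The expected values of the variables of $D$ are determined by three facts:

- a given copy of $h$ is open with probability $u_h/(2t)$;
- a client $j\in T$ uses that copy with probability $v_{jh}/(2t)$;
- two distinct copies in $U(D)$ are never open together.

The expected value of a variable is therefore the same for every $D$ to which it belongs. By Lemma 1, these values define a point of $P_t$. In it, client $j$ costs $4-2\sum_hv_{jh}$ and the pair $(o,o)$ costs nothing. Thus $z_t\le2N(2-\lambda)$. □

### Illustrative example

**Example 1.** Fix $t$, for instance $t=10$, and let $q=2$. Let $\ell$ be large and let $J$ be the set of nonzero elements of $\mathbb F_{2^\ell}$. The sites are the polynomials $f(z)=\sum_{i=1}^t f_iz^{2i-1}$ over this field, and $B_f=\{z:\operatorname{Tr}f(z)=1\}$. These sets are the words of a dual BCH code. We use two standard facts (MacWilliams and Sloane 1977, Chapter 9).

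- Any $2t$ coordinates of this code can be prescribed arbitrarily.
- If $f\ne0$, then $\big|\sum_{z\in\mathbb F_{2^\ell}}(-1)^{\operatorname{Tr}f(z)}\big|\le(2t-2)2^{\ell/2}$.

Given $T$, choose a site $g$ with $\operatorname{Tr}g=1$ on $T$, and take $R=\{f,f+g\}$ with $f$ uniform. Every client of $T$ is covered by exactly one site of $R$, and we assign it to that site. So we may take $u_h=2/|H|$, and $v_{jh}=2/|H|$ for $j\in B_h$. Each client is covered by half of the sites, which gives $\lambda=1$.

On the other hand, two sites $f,f'$ leave uncovered
$$\tfrac14\sum_{z\in J}\big(1+(-1)^{\operatorname{Tr}f(z)}\big)\big(1+(-1)^{\operatorname{Tr}f'(z)}\big)\ \ge\ N/4-O(t\,2^{\ell/2})$$
clients. Hence $\kappa\le3/4+o(1)$ as $\ell\to\infty$. By Lemma 2, for $p=3$ and $r\in\{2,3\}$ we have $z^*/z_t\ge5/4-o(1)$.

### The bound for multiple allocation

The next construction uses random distances 1 and 2, as do Cohen-Addad et al. (2022). The new step is to correlate the open sites in favour of any given $T$ while keeping every opening probability fixed.

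**Proposition 1.** *There are absolute constants $\gamma>0$ and $n_0$ such that, if $n\ge n_0$, $p\ge3$, $2\le r\le p$ and $p,t\le n^{1/13}$, then*
$$\Gamma_t\ge1+\gamma\min\Big\{1,\sqrt{p\ln n/t}\Big\}.$$

**Proof.** Put $M=\lfloor(n/3)^{5/6}\rfloor$ and $q=p-1$. For large $n$ we have $q,t\le M^{1/10}$. Define
$$q_1=\lceil q/2\rceil,\quad q_2=\lfloor q/2\rfloor,\quad \pi=\frac1{2q},\quad \beta=1-(1-\pi)^{q_1},$$
$$\eta=\min\Big\{\tfrac12,\ \tfrac16\sqrt{q\ln M/t}\Big\},\qquad \theta=M^{-1/6},\qquad \Lambda=M^{1/4}.$$
Then $\beta\ge1-e^{-1/4}>1/5$ and $1/6\le q_2\pi\le1/4$. For large $M$ we also have $\eta\ge M^{-1/20}$, so $q\theta=o(\eta)$.

*The system.* There are $N=M$ clients. Draw subsets $B_{b,s}$ ($b\le M$, $s\le q_1$) and $C_k$ ($k\le M$) of $J$, each containing each client with probability $\pi$, all independently. There are $qM$ sites, of two kinds:

- a site $(b,s)$ of the first kind covers $B_{b,s}$;
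- a site $[k,s]$ of the second kind, with $s\le q_2$, covers $C_k$.

Let $Z_b=\bigcup_sB_{b,s}$. It contains each client independently with probability $\beta$.

*A kernel.* For $T,Z,C\subseteq J$ with $|T|\le2t$, let $\xi_j(Z)=\eta(\beta-\mathbf 1[j\in Z])$ and
$$K_T(Z,C)=\prod_{j\in T}\Big(1+\xi_j(Z)\,\frac{\mathbf 1[j\in C]-\pi}{1-\pi}\Big)>0.$$
For fixed $C$ and random $Z$ distributed as $Z_b$, the $\xi_j$ are independent with mean zero, so $\mathbb E K_T=1$. For fixed $Z$ and random $C$ distributed as $C_k$, we have
$$\mathbb EK_T=1,\qquad \mathbb E\big(K_T\mathbf 1[j\in C]\big)=\pi(1+\xi_j(Z))\quad(j\in T),$$
$$\mathbb EK_T^2=\prod_{j\in T}\Big(1+\frac{\pi\xi_j^2}{1-\pi}\Big)\le\exp\Big(\frac{4t\eta^2}{3q}\Big)\le M^{1/20}.$$
Let $\tilde K_T=\min\{K_T,\Lambda\}$. Since $K_T-\tilde K_T\le K_T^2/\Lambda$, truncation lowers the mean over $C$ by at most $\theta$.

We claim that the sets can be chosen so that the following hold for all $T$, $b$ and $k$:

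1. $1-2\theta\le\frac1M\sum_k\tilde K_T(Z_b,C_k)\le1+\theta$.
2. $\frac1M\sum_b\tilde K_T(Z_b,C_k)\le1+\theta$.
3. $\frac1M\sum_{k:\,j\in C_k}\tilde K_T(Z_b,C_k)\le\pi(1+\xi_j(Z_b))+\theta$ for every $j\in T$.
4. Each client lies in at least $(\pi-\theta)M$ sets $C_k$ and in at least $(\beta-\theta)M$ sets $Z_b$.
5. Any $q$ sites cover at most a fraction $1-(1-\pi)^q+\theta$ of the clients.

Condition on $Z_b$ in items 1 and 3, and on $C_k$ in item 2. Each requirement then asks that an average of $M$ independent variables in $[0,\Lambda]$ be within $\theta$ of its mean. By Hoeffding's inequality, it fails with probability at most $2\exp(-2M\theta^2/\Lambda^2)=2\exp(-2M^{1/6})$. There are only $\exp(O(M^{1/10}\ln M))$ requirements, which proves the claim. Fix such a choice.

*The plan.* Fix $T$. By items 1 and 2, the matrix with entries $\tilde K_T(Z_b,C_k)/(M(1+\theta))$ has all row and column sums at most 1. Its row sums are at least $1-3\theta$. Increase its entries to obtain a doubly stochastic matrix $\Phi$. This is possible because the total row deficit equals the total column deficit.

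For $j\in T$, item 3 gives
$$\sum_{k:\,j\in C_k}\Phi(b,k)\ \le\ \begin{cases}\pi^+:=\pi+\pi\eta\beta+4\theta&\text{for every }b,\\ \pi^-:=\pi-\pi\eta(1-\beta)+4\theta&\text{if }j\in Z_b.\end{cases}\tag{5}$$

Choose $b$ uniformly and open the $q_1$ sites $(b,s)$. Then, independently for each $s\le q_2$, draw $k_s$ from row $b$ of $\Phi$ and open $[k_s,s]$. Every site is opened with probability $u_h=1/M$, since $\Phi$ is doubly stochastic.

Assign $j\in T$ to the covering site $[k_s,s]$ with the smallest $s$. If there is none, assign it to the covering site $(b,s)$ with the smallest $s$, when one exists. By (5) and the independence of the draws given $b$, the assignment probabilities are at least
$$v_{j,[k,s]}=\frac{(1-\pi^+)^{s-1}}M\quad\text{if }j\in C_k,$$
$$v_{j,(b,s)}=\frac{(1-\pi^-)^{q_2}}M\quad\text{if $s$ is the least index with }j\in B_{b,s}.$$
Set all other $v_{jh}$ to zero. These numbers do not depend on $T$. By item 4, they form a $t$-local plan of value
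$$\lambda=(\pi-\theta)\sum_{s=0}^{q_2-1}(1-\pi^+)^s+(\beta-\theta)(1-\pi^-)^{q_2}.$$

*The gain.* Replacing $\theta$ by 0 changes this expression by $O(q\theta)$. By convexity,
$$(1-\pi-\pi\eta\beta)^s\ge(1-\pi)^s-s\pi\eta\beta,$$
$$(1-\pi+\pi\eta(1-\beta))^{q_2}\ge(1-\pi)^{q_2}+q_2\pi\eta(1-\beta)(1-\pi)^{q_2-1}.$$
Using $1-\beta=(1-\pi)^{q_1}$, we obtain
$$\lambda\ \ge\ 1-(1-\pi)^q+\eta\beta q_2\pi\Big[(1-\pi)^{q-1}-\frac{\pi(q_2-1)}2\Big]-O(q\theta).$$
The bracket is at least $1/2-1/8$, so the middle term is at least $\eta/80$. By item 5, $\lambda-\kappa-2q/N\ge\eta/100$ for large $M$.

Lemma 2 now gives an instance with $1+2M+2tqM\le n$ nodes and $z^*/z_t\ge1+\eta/200$. Since $q\ge2p/3$ and $\ln M\ge\frac45\ln n$ for large $n$, the result follows. □

### The bound for restricted allocation

When $r<p$, the allocation decisions keep the gap open much longer. They are already hard with three fixed hubs and $r=1$ (Sohn and Park 2000). We pass a known gap through a gadget reduction, a method used systematically by Tulsiani (2009).

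A family of distributions on $\pm1$ labelings, one for each set of at most $d$ elements, is *consistent* if the distribution for a subset is always the marginal of the distribution for a set containing it.

**Proposition 2 (Grigoriev 2001; Schoenebeck 2008).** *There are constants $\Delta\in\mathbb N$ and $\delta>0$ with the following property. For every large $N$ there is a system of $\Delta N$ equations $\zeta_a\zeta_b\zeta_c=\pm1$, each on three distinct variables among $\zeta_1,\dots,\zeta_N\in\{\pm1\}$, such that:*

- *every assignment violates at least a third of the equations;*
- *there are consistent distributions on all sets of at most $\delta N$ variables, each of which satisfies, with probability one, the equations contained in its set.*

In a digraph with node labels $\pm1$, call an arc *good* if its tail is labeled $+1$ and its head $-1$.

**Lemma 3.** *There is a constant $C$ such that, for every large $N$, there is a digraph $G$ (parallel arcs allowed) with at most $CN$ nodes and $CN$ arcs and the following properties.*

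- *Its nodes split into $V_0,V_1,V_2$, and every arc goes from some $V_s$ to $V_{s+1}$, with indices modulo 3.*
- *There are consistent distributions on all sets of at most $\delta N/3$ nodes. Under them, the probabilities that the arcs are good sum to at least $N/3$ more than the number of good arcs of any labeling.*

**Proof.** Take the system of Proposition 2 and one extra variable $\zeta_0$. For each equation $\zeta_a\zeta_b\zeta_c=\epsilon$, introduce a variable $\zeta_g$ and put
$$Q=(\zeta_a+\zeta_b+\zeta_c-\epsilon\zeta_0-2\zeta_g)^2.$$
The minimum of $Q$ over $\zeta_g$ is 0 if the assignment $(\zeta_0\zeta_i)_i$ satisfies the equation, and is at least 4 otherwise.

Expand $Q$. For each term $2\omega\zeta_u\zeta_v$, join $u$ and $v$ by $\omega$ edges if $\omega>0$, and by $|\omega|$ new paths of length two if $\omega<0$. With the best label at its middle node, such a path has $1+\mathbf 1[\zeta_u=\zeta_v]$ edges whose ends differ. Place all nodes created so far in $V_0$.

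Next, replace each edge $uv$ by a directed path of length three from $u$ to $v$ and another from $v$ to $u$. Their inner nodes are new and lie in $V_1$ and $V_2$. With the best inner labels, the first path has $1+\mathbf 1[\zeta_u=1,\zeta_v=-1]$ good arcs. The two paths together therefore have $2+\mathbf 1[\zeta_u\ne\zeta_v]$.

Each equation thus has a gadget of bounded size. For given values of its five variables, its largest number of good arcs is $L-Q/4$, where $L$ depends only on $\epsilon$. Every labeling of $G$ consequently has at most $\sum L-\Delta N/3$ good arcs, the sum being over the equations.

To define the distributions, set $\zeta_0=1$. Label the private nodes of each gadget, including $\zeta_g$, by a fixed optimal function of the three variables of its equation. Each label now depends on at most three of $\zeta_1,\dots,\zeta_N$, so Proposition 2 induces consistent distributions on sets of at most $\delta N/3$ nodes. Under them each gadget has expected value $L$. □

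In the next proof each node is equally close to two of three hubs. This arrangement is borrowed from gap examples for multiway cut (Călinescu, Karloff, and Rabani 2000).

**Proposition 3.** *There are absolute constants $\gamma>0$ and $n_0$ such that, if $n\ge n_0$, $3\le p\le n/2$, $1\le r<p$ and $t\le\gamma n$, then $\Gamma_t\ge1+\gamma\alpha/r$.*

**Proof.** We may assume $\alpha>0$. Take $G$ from Lemma 3 with $N=\lfloor n/(2C)\rfloor$, and add nodes $h_0,\dots,h_{p-1}$. Subscripts involving $s$ are read modulo 3.

A node of $V_s$ is at distance 1 from $h_s$ and $h_{s+1}$, its *near* hubs, and at distance $1+\alpha$ from every other $h_i$. All remaining distances are 2. All distances between distinct nodes lie in $[1,2]$, so $c$ is a metric.

For each $s$, fix a set $F_s$ of $r-1$ nodes $h_i$ that are not near $V_s$, with $h_{s+2}\in F_s$ if $r\ge2$. This is possible since $r-1\le p-2$. The traffic is as follows.

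- Each arc $(u,v)$ adds 1 to $w_{uv}$.
- A node $u\in V_s$ incident with $d_u$ arcs has $w_{uu}=2d_u$, and $w_{uh}=2d_u$ for each $h\in F_s$.
- Each $w_{h_ih_i}$ is so large that every optimal solution has hubs $h_0,\dots,h_{p-1}$. This traffic then costs nothing.

Call the allocation of $u\in V_s$ *standard* if it is $F_s\cup\{h_{s+1}\}$, which we read as label $+1$, or $F_s\cup\{h_s\}$, which we read as label $-1$.

Consider an arc from $u\in V_s$ to $v\in V_{s+1}$ whose ends have standard allocations. If the arc is good, the route $(h_{s+1},h_{s+1})$ is available and costs 2. Otherwise that route is unavailable, and there are two cases.

- If $r=1$, the ends use different near hubs, and the cost is $2+2\alpha$.
- If $r\ge2$, the ends share $h_{s+2}$ (when $v$ has label $+1$) or $h_s$ (when $u$ has label $-1$). The cost is then $2+\alpha$, and no available route is cheaper.

So an arc that is not good costs $2+\sigma$, where $\sigma\in\{\alpha,2\alpha\}$ depends only on $r$.

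Some optimal solution uses only standard allocations. Indeed, a standard allocation gives the least possible unit costs for the pairs $(u,u)$ and $(u,h)$ with $h\in F_s$, namely 2 and $1+\alpha$. A nonstandard allocation misses both near hubs or a member of $F_s$, so it pays at least $2\alpha d_u$ more on these pairs. Every arc costs at least 2 under any allocations, and at most $2+2\alpha$ under standard ones. Making all allocations standard therefore does not increase the total cost.

Let $E\le CN$ be the number of arcs. A labeling has cost
$$z_0-\sigma\cdot(\text{number of good arcs}),\tag{6}$$
where $z_0$ does not depend on the labeling and $z_0\le4E+8rE\le12rE$.

Allocate each hub only to itself, and route each OD pair by a cheapest available route, with ties broken in a fixed way. The variables of $D$ are then functions of the labels on $U(D)$. If $2t\le\delta N/3$, Lemmas 1 and 3 give a point of $P_t$ whose cost is at most $z^*-\sigma N/3$, by (6). Since $z_t\le12rCN$, we get $z^*/z_t\ge1+\alpha/(36Cr)$. A sufficiently small $\gamma$ completes the proof. □

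## 3. Matching upper bounds

We now show that the orders of growth found in Section 2 suffice. The expected optimum of a sampled problem is a classical lower bound (Mak, Morton, and Wood 1999). We use it to produce valid inequalities.

**Notation 2.** A *design* $\mathcal A$ is a set $S$ of $p$ hubs together with allocation sets $A_i\subseteq S$, where $1\le|A_i|\le r$ and $i\in A_i$ for $i\in S$. For $e=(i,j)$, let $f_e(\mathcal A)$ be the cost of a cheapest route in $A_i\times A_j$. For weights $a\ge0$, put $F_a(\mathcal A)=\sum_ea_ef_e(\mathcal A)$, so that $z^*=\min F_w$.

Fix an optimal hub set $S^*$. Let $i^*$ be a hub of $S^*$ nearest to $i$, and let $\rho_e=c_{ii^*}+c_{jj^*}$. Then $\sum_ew_e\rho_e\le z^*$.

**Lemma 4.** *Let $a\ge0$ be a random weight vector with at most $t$ nonzero entries and $\mathbb Ea=w$. Then $z_t\ge\mathbb E\min_{\mathcal A}F_a(\mathcal A)$.*

**Proof.** For each outcome $a$, the inequality
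$$\sum_{i,j,k,m}a_{ij}(c_{ik}+\alpha c_{km}+c_{mj})x_{ijkm}\ \ge\ \min_{\mathcal A}F_a(\mathcal A)$$
is valid and links at most $t$ OD pairs. Evaluate it at an optimal point of $P_t$ and take expectations. □

We also use a standard consequence of Hoeffding's lemma (Boucheron, Lugosi, and Massart 2013, Chapter 2). Suppose each of $Y_1,\dots,Y_\nu$ is a sum of at most $d$ independent variables of mean zero, each confined to an interval of length $L$. Then
$$\mathbb E\max\{0,Y_1,\dots,Y_\nu\}\le L\sqrt{d\ln(\nu+1)/2}.\tag{7}$$

### 3.1. Multiple allocation

We sample separately within the clusters of a reference solution, an idea taken from coreset constructions (Chen 2009). Here the traffic between each two clusters is reproduced exactly.

**Proposition 4.** *If $r=p\ge2$ and $t\ge4p^2$, then every instance with at most $n$ nodes satisfies*
$$z_t\ge\Big(1-14\sqrt{p\ln n/t}\Big)z^*.$$

**Proof.** We may take $A_i=S$ for all $i$, so a design is a hub set $S$. The *type* of $e=(i,j)$ is $\tau=(i^*,j^*)$. The triangle inequality gives
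$$|f_e(S)-f_\tau(S)|\le\rho_e\qquad\text{for every }S.\tag{8}$$

Discard pairs without traffic. Let $W_\tau$ and $R_\tau$ be the sums of $w_e$ and of $w_e\rho_e$ over the pairs of type $\tau$. Put $s=\lfloor t/4\rfloor\ge p^2$ and $s_\tau=\max\{1,\lceil sR_\tau/z^*\rceil\}$. Then $\sum_\tau s_\tau\le2s$.

Call a pair of type $\tau$ *long* if $\rho_e>2R_\tau/W_\tau$, and *short* otherwise. Long pairs carry at most half of $W_\tau$. Let $R'_\tau$ be their share of $R_\tau$. For each type that has traffic, carry out $s_\tau$ independent trials of the following form.

1. If there are long pairs, draw one with probability $w_e\rho_e/R'_\tau$. Give it weight $R'_\tau/(s_\tau\rho_e)$, which is at most $W_\tau/(2s_\tau)$.
2. Independently, draw a short pair with probability proportional to $w_e$. Give it the weight that brings the total of the trial to $W_\tau/s_\tau$.

Let $a$ be the sum of the weights from all trials. It has at most $4s\le t$ nonzero entries. In one trial a long pair receives expected weight $w_e/s_\tau$. The expected weight left over equals the short traffic divided by $s_\tau$, so a short pair also receives $w_e/s_\tau$. Thus $\mathbb Ea=w$.

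In each trial, the sum of weight times $\rho_e$ is at most $3R_\tau/s_\tau\le3z^*/s$. By (8), the contribution of the trial to $F_a(S)$ is within $3z^*/s$ of the nonrandom number $f_\tau(S)W_\tau/s_\tau$. Apply (7) with $L=6z^*/s$, $d=2s$ and $\nu+1\le n^p$. This gives
$$\mathbb E\max_S\big(F_w(S)-F_a(S)\big)\le6z^*\sqrt{p\ln n/s}.$$
Since $s\ge t/5$, Lemma 4 completes the proof. □

### 3.2. Restricted allocation

Here we use sensitivity sampling (Langberg and Schulman 2010), after removing designs with very poor allocations.

**Proposition 5.** *If $\alpha<1$, then for all $r$ and $t$, every instance with at most $n$ nodes satisfies*
$$z_t\ge\Big(1-\frac{12\,p^{3/2}}{1-\alpha}\sqrt{n/t}\Big)z^*.$$

**Proof.** Assume $z^*>0$. Let $K=2/(1-\alpha)$, and write $c(i,A)$ for the distance from $i$ to a set $A$. Call a design *tame* if $c(i,A_i)\le Kc(i,S)$ for all $i$.

Suppose this condition fails at $i$, and let $k'$ be a hub nearest to $i$. For $k\in A_i$ and any $m$,
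$$c_{ik}+\alpha c_{km}\ge(1-\alpha)c_{ik}+\alpha c_{im}\ge2c_{ik'}+\alpha c_{im}\ge c_{ik'}+\alpha c_{k'm}.$$
So replacing $A_i$ by $\{k'\}$ increases no $f_e$. Hence every $F_a$ is minimized by a tame design. There are fewer than $2^{(p+1)n}$ designs.

Fix a tame design and write $F=F_w(\mathcal A)\ge z^*$. For $e=(i,j)$, put $g_e=f_e(\mathcal A)-\alpha c_{ij}$. The triangle inequality gives
$$0\le g_e\le2\big(c(i,A_i)+c(j,A_j)\big)\le2K\big(\rho_e+c(i^*,S)+c(j^*,S)\big).$$
Let $W_i=\sum_j(w_{ij}+w_{ji})$, and for $k\in S^*$ let $\Omega_k=\sum_{i:\,i^*=k}W_i$. Then
$$\Omega_k\,c(k,S)\le\sum_{i:\,i^*=k}W_i\big(c_{ii^*}+c(i,S)\big)\le z^*+F\le2F.$$
It follows that, for every pair with positive traffic,
$$g_e\le2KF\,s_e,\qquad\text{where}\quad s_e=\frac{\rho_e}{z^*}+\frac2{\Omega_{i^*}}+\frac2{\Omega_{j^*}}.$$
The numbers $s_e$ do not depend on the design, and $\Sigma:=\sum_ew_es_e\le1+2p\le3p$.

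Draw $t$ pairs independently with probabilities $w_es_e/\Sigma$, and give each draw weight $\Sigma/(ts_e)$. The resulting vector $a$ has mean $w$. Each draw contributes to $\sum_ea_eg_e/F$ an amount in $[0,6Kp/t]$.

Let $Y$ be the maximum of 0 and of $\sum_e(w_e-a_e)g_e/F$ over all tame designs. Then $Y\le1$, and (7) gives $\mathbb EY\le6Kp\sqrt{pn/t}$. Every tame design satisfies
$$F_a(\mathcal A)\ \ge\ (1-Y)z^*+\alpha\sum_{i,j}(a_{ij}-w_{ij})c_{ij}.$$
The last sum has mean zero, and Lemma 4 gives the result. □

**Corollary 1.** *Let $\gamma<1$ be a constant for which Propositions 1 and 3 hold. Fix $\varepsilon>0$, let $n$ be sufficiently large, and let $t^*$ be the least $t$ with $\Gamma_t\le1+\varepsilon$.*

*(a) If $r=p$, $3\le p\le\ln n$ and $\varepsilon<\gamma$, then*
$$\gamma^2\,\frac{p\ln n}{\varepsilon^2}\ \le\ t^*\ \le\ \Big\lceil784\,\frac{p\ln n}{\varepsilon^2}\Big\rceil.$$

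*(b) If $r<p$, $3\le p\le n/2$, $0<\alpha<1$ and $\varepsilon<\gamma\alpha/r$, then*
$$\gamma n\ <\ t^*\ \le\ \Big\lceil\frac{576\,p^3n}{(1-\alpha)^2\varepsilon^2}\Big\rceil.$$

**Proof.** The lower bounds follow from Propositions 1 and 3. At the stated upper values, Propositions 4 and 5 give $z_t\ge(1-\varepsilon/2)z^*\ge z^*/(1+\varepsilon)$. □

## 4. Conclusions

No family of inequalities that links a bounded number of OD pairs can bring the four-index relaxation arbitrarily close to the optimum on all metric instances with $p\ge3$ and $\alpha>0$. For fixed $p\ge3$ and small fixed accuracy, the required number of pairs is logarithmic in $n$ under multiple allocation. It becomes linear as soon as $r<p$ and $0<\alpha<1$, even for $r=p-1$.

These are worst-case statements about the relaxation before branching, and their constants have not been optimized. They do not conflict with the savings in computing time reported by Landete and Peiró (2024) on benchmark data. We have not settled the case $p=2$, the case of Euclidean distances, or the dependence on $p$ and $\varepsilon$ when $r<p$.
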